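# The Price of Tuning the Second Parameter in Inclusive Ridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inclusive Ridge (IR) adds a real order $\eta$ to the ridge penalty $\zeta$ and generically improves on ridge under oracle tuning. We determine how much risk must be given back when the oracle is replaced by the data. For coefficient risk, the minimax price is at most an absolute constant times the largest least squares variance, for every design, and this order is attained for polynomial spectra. For prediction risk, the price depends on which side of ridge is searched. All orders $\eta\ge1$ together, including iterated Tikhonov regularization and its exponential limit, cost $O(\sigma^2)$, as ridge alone does. Admitting orders down to $\eta_0$ costs $(4+o(1))\sigma^2\log\log\min(p,1/\eta_0)$ for standard ill-posed spectra, and to leading order no design costs more. The upper bounds hold against a benchmark stronger than the oracle, namely the expected minimum of the plug-in risk. They follow from a bound on the spectrum of a Schrödinger operator whose potential is that minimum.

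## 1 Introduction

Ridge regression is cheap to tune. In the Gaussian linear model, Bellec and Yang [4] showed that a data-driven estimator comes within $C\sigma^2$ of the prediction risk of the best penalty, whatever the design and the signal. Their proof uses the fact that ridge filters are *ordered*: two of them never cross.

Vasilaky and Vasilaky [1] study the larger Inclusive Ridge family
$$
f_{\zeta,\eta}(s)=1-\Big(\frac{\zeta}{\zeta+s}\Big)^{\eta},\qquad \zeta>0,\quad \eta>0,
$$
whose members do cross. They prove that moving $\eta$ away from one generically lowers the oracle risk, and that the useful direction may be sharpening ($\eta>1$) or softening ($\eta<1$). They caution that estimating $\eta$ may use up the gain, but do not quantify the loss. We ask how large it must be, and whether it is the same on both sides of ridge.

Our main result is that sharpening is free up to an absolute constant, whereas unlimited softening is not. In prediction, softening has an iterated-logarithm price, which we determine with its leading constant. In coefficient risk no such factor appears.

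Earlier tuning guarantees concern ordered or finite families. For ordered smoothers, the remainders of Kneip [2] and Chernousova, Golubev and Krymova [3] grow with the oracle risk, as does that of Golubev [5] for coefficient risk. The closest result is [4, Theorem 4.1], which gives $C\sigma^2(1+\log q)$ for a union of $q$ ordered families, and hence for a grid of $q$ orders. General aggregation bounds [6–9] likewise grow with the number of candidates. Kim et al. [10] compare oracle-tuned filters, including iterated Tikhonov, up to constant factors. Our bounds have leading constant one and cover the whole two-parameter continuum.

## 2 Estimator and tuning price

### 2.1 Model and spectral definition

Let $y=X\beta+\xi$ with $\xi\sim N(0,\sigma^2I_n)$ and $\sigma^2$ known. Write $X=\sum_{j=1}^p\sqrt{s_j}\,u_jv_j^\top$ with $s_1\ge\dots\ge s_p>0$. For a fixed target $\beta_0$, put
$$
z_j=u_j^\top(y-X\beta_0)/\sigma,\qquad \theta_j=\sqrt{s_j}\,v_j^\top(\beta-\beta_0)/\sigma,
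$$
so that $z\sim N(\theta,I_p)$ is sufficient. Products and functions of vectors are taken coordinatewise. IR estimates $\theta$ by $(1-r)z$, where
$$
r=e^{-h},\qquad h=\eta\phi_\zeta,\qquad \phi_{\zeta,j}=\log(1+s_j/\zeta).
$$
We identify a filter with its vector $r$ and call $\phi_\zeta$ its *profile*. For $\eta_0\in[0,1]$, let $\mathcal F(\eta_0)$ be the set of IR filters with $\eta\ge\eta_0$. Its closure contains the exponential filters $r_j=e^{-s_j/\kappa}$.

Let $\|x\|_w^2=\sum_jw_jx_j^2$. We consider two losses:

- prediction loss $\|X(\hat\beta-\beta)\|^2=\sigma^2\|\hat\theta-\theta\|_w^2$, with $w_j=1$;
- coefficient loss $\|\hat\beta-\beta\|^2=(\sigma^2/s_p)\|\hat\theta-\theta\|_w^2$, with $w_j=s_p/s_j$.

The normalized risk $R(r,\theta)=\mathbb E_\theta\|(1-r)z-\theta\|_w^2$ has the unbiased plug-in estimate
$$
\widehat R_r=\sum_jw_j+V_r(z),\qquad V_r(z)=\sum_jw_j(r_j^2z_j^2-2r_j).
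$$
The *price of tuning* is
$$
\inf_{\hat\theta}\ \sup_{\theta\in\mathbb R^p}\Big\{\mathbb E_\theta\|\hat\theta-\theta\|_w^2-\inf_{r\in\mathcal F(\eta_0)}R(r,\theta)\Big\},
$$
where the first infimum is over all estimators. In the original units we denote it by $\Pi_{\rm pred}(X,\eta_0)$ or $\Pi_{\rm coef}(X,\eta_0)$. Constants $c,C>0$ are absolute unless stated otherwise, and may change from line to line.

### 2.2 How much does the second parameter cost?

**Theorem 2.1 (Coefficient risk).** *For every design,*
$$
c\,\frac{\sigma^2}{p}\sum_{j=1}^p\frac1{s_j}\ \le\ \Pi_{\rm coef}(X,0)\ \le\ C\,\frac{\sigma^2}{s_p}.
$$

*Proof.* See Proposition 3.3(a) and the Appendix. ∎

For prediction, define
$$
Q=\max_{1\le k\le p}\frac{(p-k+1)\sum_{j\ge k}s_j^2}{\big(\sum_{j\ge k}s_j\big)^2}\le\min\Big(p,\frac{s_1}{s_p}\Big),
\qquad N=\max\{3,\min(Q,1/\eta_0)\},
$$
with $1/0=\infty$.

**Theorem 2.2 (Prediction risk).** *For each $\epsilon>0$ there is a constant $C_\epsilon$ such that, for every design and every $\eta_0$,*
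$$
\Pi_{\rm pred}(X,\eta_0)\le\sigma^2\big[(4+\epsilon)\log\log N+C_\epsilon\big].
$$
*In particular, $\Pi_{\rm pred}(X,1)\le C\sigma^2$.*

*Proof.* See Appendix. ∎

Section 5 shows that both the rate and the constant 4 are attained.

**Remark 2.3 (Connection to excess optimism).** We prove both upper bounds with the oracle risk $\inf_r\mathbb E_\theta\widehat R_r$ replaced by the smaller quantity $\mathbb E_\theta\inf_r\widehat R_r$. A minimized plug-in risk is typically too optimistic for the filter that it selects [11]. The theorems show that another estimator attains it, up to the stated price.

## 3 Spectral profiles and lower bounds

### 3.1 A substitute for ordering

Although IR filters are not ordered, their profiles have monotone ratios. Fix a nonempty set $B$ of coordinates, restrict all vectors to $B$, and put $e_\zeta=\phi_\zeta/\|\phi_\zeta\|$.

**Proposition 3.1 (Angles between profiles).** *If $\zeta\ge\zeta'\ge\zeta''$, then*
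$$
\langle e_\zeta,e_{\zeta''}\rangle\le\langle e_\zeta,e_{\zeta'}\rangle\langle e_{\zeta'},e_{\zeta''}\rangle,\tag{1}
$$
$$
\|e_{\zeta'}\|_\infty\le\langle e_\zeta,e_{\zeta'}\rangle\,\|e_\zeta\|_\infty.\tag{2}
$$

*Proof.* The derivative of $\log\log(1+s/\zeta)$ with respect to $\log s$ is $1/g(s/\zeta)$, where $g(t)=(1+t)\log(1+t)/t$. As in [1], $g'(t)=(t-\log(1+t))/t^2>0$. Hence $e_\zeta/e_{\zeta'}$ is nondecreasing in $s_j$, and $e_{\zeta''}/e_{\zeta'}$ is nonincreasing. These two ratios have nonpositive covariance under the probability vector $e_{\zeta'}^2$, which is (1).

The ratio $e_{\zeta'}/e_\zeta$ is smallest at the largest $s_j$, where both vectors attain their maxima. Averaging it under $e_\zeta^2$ gives (2). ∎

Let $\mathcal K=\{\eta\phi_\zeta:\zeta,\eta>0\}\subset\mathbb R^B$. The packing argument below adapts the one for ordered smoothers [2, 4].

**Proposition 3.2 (Local size of the family).** *Let $0<\delta\le R$.*

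*(a) If $h^0\in\mathcal K$ and $\|h^0\|\ge4R$, then every $\delta$-separated subset of $\{h\in\mathcal K:\|h-h^0\|\le R\}$ has at most $C(R/\delta)^3$ points.*

*(b) Consider a finite subset of $\{h\in\mathcal K:\|h\|\le R\}$ whose directions have pairwise inner products at least $\gamma\in(0,1]$. It is a union of at most $1+\log_2(1/\gamma)$ sets, independent of $\delta$, each satisfying the packing bound in (a).*

*(c) Rounding all coordinates down to multiples of $\delta$ maps the IR filters to at most $(1+|B|/\delta)^2$ vectors.*

*Proof.* Take a set of directions of diameter at most $\alpha\le1$, and $m$ of them that are $\delta'$-separated, listed in order of $\zeta$. For unit vectors at distance $d\le1$ we have $d^2/2\le-\log\langle e,e'\rangle\le d^2$. By (1), $(m-1)\delta'^2/2\le\alpha^2$, so
$$
m\le1+2(\alpha/\delta')^2.\tag{3}
$$

(a) The directions have diameter at most $4R/\|h^0\|$, and the norms lie within $R$ of $\|h^0\|$. Cover the directions at scale $\delta/(10\|h^0\|)$ using (3), and the norms at scale $\delta/4$.

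(b) List the directions in order of $\zeta$. Start a new group whenever the inner product with the first member of the current group falls below $1/2$. By (1), there are at most $1+\log_2(1/\gamma)$ groups, each of diameter at most one. Cover directions at scale $\delta/(10R)$ and norms at scale $\delta/4$.

(c) The rounded vector is determined by the set of pairs $(j,t)$ with $r_j\ge t$, where $t$ ranges over the multiples of $\delta$ in $(0,1]$. Suppose three pairs are shattered. They must have distinct $s_j$, and the two alternating patterns give two filters whose difference changes sign twice. Then $\eta\log(1+s/\zeta)-\eta'\log(1+s/\zeta')$ has two positive zeros and vanishes at $s=0$. But its derivative has an affine numerator that is not identically zero, contradicting Rolle's theorem.

Sauer's lemma [12] states that a class shattering no three points has at most $(1+P)^2$ traces on $P$ points. Here $P\le|B|/\delta$. ∎

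### 3.2 Why softening has a price

When $\eta$ is small, $1-r$ is close to $\eta\phi_\zeta$. The family can therefore leave the zero estimator in many nearly orthogonal directions, which the data cannot tell apart. A similar multiplicity of scales produces the iterated logarithm in adaptive testing [13]. In this subsection $B=\{1,\dots,p\}$.

**Proposition 3.3 (Lower bounds).**

*(a) The lower bound in Theorem 2.1 holds.*

*(b) For each $\epsilon\in(0,1)$ there are $\gamma>0$ and $M_0$ with the following property. Suppose that $M\ge M_0$ and that $\zeta_1>\dots>\zeta_{2M}$ satisfy $\langle e_{\zeta_i},e_{\zeta_{i+1}}\rangle\le\gamma$ and $\eta_0\|\phi_{\zeta_i}\|\le1$ for all $i$. Then $\Pi_{\rm pred}(X,\eta_0)\ge(4-\epsilon)\sigma^2\log M$.*

*Proof.* Take finitely many filters $r^i=e^{-h^i}$ in the closure of $\mathcal F(\eta_0)$, and put $f^i=1-r^i$. Draw an index $J$ uniformly, and then independent $\theta_j\sim N(0,1/r^J_j-1)$. Given $J=i$, the data have law $P_i=N(0,\operatorname{diag}(e^{h^i}))$, and $\mathbb E[\theta\mid z,J]=f^Jz$. Averaging over this prior shows that the normalized price is at least
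$$
\inf_{\hat\theta}\mathbb E\|\hat\theta-f^Jz\|_w^2.\tag{4}
$$
Write $P_0=N(0,I_p)$.

(a) Use the two constant vectors $h^0=0$ and $h^1=p^{-1/2}$. The first is the limit as $\zeta\to\infty$. The second is the limit as $\zeta\to0$ with $\eta\log(1/\zeta)=p^{-1/2}$. We have
$$
\mathrm{KL}(P_1\|P_0)=\tfrac p2\big(e^{1/\sqrt p}-1-p^{-1/2}\big)<\tfrac12 .
$$
By Pinsker's inequality, $\mu=\min(P_0,P_1)$ has mass at least $1/2$. Since $\mu\le P_0$, it follows that $\int z_j^2\,d\mu\ge c$ for every $j$. Thus (4) is at least $\frac14\int\|f^1z\|_w^2\,d\mu\ge cp^{-1}\sum_jw_j$.

(b) Let $\gamma\le1/2$, $A^2=(4-\epsilon/2)\log M$, and $h^i=Ae_{\zeta_{M+i}}$ for $1\le i\le M$. These filters have order at least $\eta_0$ once $A\ge1$. By Proposition 3.1,
$$
\langle h^i,h^{i'}\rangle\le A^2\gamma^{|i-i'|},\qquad \|h^i\|_\infty\le A\gamma^M=o(1)\quad(M\to\infty).
$$
Under $P_i$, the logarithm of $L_i=dP_i/dP_0$ has mean
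$$
\tfrac12\sum_j(e^{h^i_j}-1-h^i_j)=(1-\epsilon/8+o(1))\log M
$$
and variance $\frac12\sum_j(e^{h^i_j}-1)^2=O(\log M)$.

Let $J'$ be drawn from the posterior of $J$, independently of $J$ given $z$. With $\lambda=M^{1-\epsilon/16}$, Chebyshev's inequality gives
$$
\mathbb P(J'=J)\le\max_iP_i(L_i>\lambda)+\lambda/M=o(1).
$$
The quantity (4) equals $\mathbb E\|f^Jz\|^2-\mathbb E\langle f^Jz,f^{J'}z\rangle$. Its first term is at least $A^2$, because $(1-e^{-h})^2e^h\ge h^2$.

In the second term, the event $J'=J$ contributes $o(A^2)$, by Cauchy–Schwarz and $\mathbb E\|f^Jz\|^4\le CA^4$. The event $J'\ne J$ contributes at most
$$
\mathbb E\sum_{i\ne J}\sum_jf^J_jf^i_jz_j^2\le8\gamma A^2
$$
for large $M$. So (4) is at least $(1-8\gamma-o(1))A^2$, and it suffices to take $\gamma$ small. ∎

## 4 Feasible tuning

### 4.1 From plug-in risk to an estimator

A *test function* is a compactly supported Lipschitz function on $\mathbb R^p$. For a set $B$ of coordinates, let $V_r^B$ be the part of $V_r$ with $j\in B$, and put
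$$
\mathcal E_B(\varphi;U)=\int\Big[4\sum_{j\in B}w_j(\partial_j\varphi)^2+U\varphi^2\Big]dz.
$$
The *cost* $\mathcal C_B(\mathcal H)$ of a set $\mathcal H$ of filters is the least $K$ such that
$$
\mathcal E_B\Big(\varphi;\inf_{r\in\mathcal H}V_r^B\Big)\ge-K\int\varphi^2
$$
for all test functions. We omit $B$ when it contains all coordinates. The infimum of a sum is at least the sum of the infima, so cost is subadditive over partitions of $B$.

For any $C^1$ vector field $g$, integration by parts gives
$$
\int\sum_{j\in B}w_j(2\partial_j\varphi+g_j\varphi)^2=\mathcal E_B\Big(\varphi;\sum_{j\in B}w_j(g_j^2-2\partial_jg_j)\Big).\tag{5}
$$
The link between Gaussian risk and such quadratic forms goes back to Brown, Stein and Bickel [14–16]. We apply it with the minimized plug-in risk as the potential.

**Proposition 4.1 (The estimator).** *Let $V=\inf_{r\in\mathcal F(\eta_0)}V_r$ and $K\ge\mathcal C(\mathcal F(\eta_0))$. The equation*
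$$
-4\sum_jw_j\partial_j^2\psi+(V+K+1)\psi=e^{-\|z\|^2}\tag{6}
$$
*has a unique solution in $H^1(\mathbb R^p)$, which is positive and $C^2$. The estimator $\hat\theta=z+2\nabla\log\psi(z)$ satisfies*
$$
\mathbb E_\theta\|\hat\theta-\theta\|_w^2\le\mathbb E_\theta\inf_{r\in\mathcal F(\eta_0)}\widehat R_r+K+1\qquad\text{for all }\theta.
$$

*Proof.* The function $V$ is locally Lipschitz, and $-2\sum_jw_j\le V\le0$ because $r\to0$ as $\zeta\to0$. Moreover $\mathcal E(\varphi;V+K+1)\ge\int\varphi^2$. This form is therefore equivalent to the squared $H^1$ norm, and (6) has a unique weak solution, the minimizer of
$$
\mathcal E(\psi;V+K+1)-2\int\psi\, e^{-\|z\|^2}.
$$
Replacing $\psi$ by $|\psi|$ shows that $\psi\ge0$. Interior elliptic regularity gives $\psi\in C^2$. At a zero of $\psi$ the left side of (6) would be nonpositive, so $\psi>0$.

For $g=-2\nabla\log\psi$,
$$
\sum_jw_j(g_j^2-2\partial_jg_j)=4\sum_jw_j\partial_j^2\psi/\psi\le V+K+1.
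$$
Let $\varphi$ be the square root of the $N(\theta,I_p)$ density, so that $2\nabla\varphi=(\theta-z)\varphi$. Apply (5) to smooth cutoffs of $\varphi$. Fatou's lemma gives
$$
\mathbb E_\theta\|z-g-\theta\|_w^2\le\mathcal E(\varphi;V+K+1)=\sum_jw_j+\mathbb E_\theta V+K+1.\qquad∎
$$

### 4.2 The cost of a small family

Part (a) below is the exponential-weights calculation of [6, 7]. Part (b) supplies the leading constant in Theorem 2.2.

**Proposition 4.2 (Finite lists).** *Take a finite list of vectors $r\in[0,\infty)^B$ with positive weights $\pi_r$ of total mass at most one. Put $U=\min_r\{V_r^B+T\log(1/\pi_r)\}$. Then $\mathcal E_B(\varphi;U)\ge0$ for every test function in each of the following cases:*

*(a) $w_jr_j\le b$ for all $j$ and $r$, and $T=8b$;*

*(b) $w_j=1$ and $|r_j-1|\le\epsilon\le\epsilon_0$ for all $j$ and $r$, and $T=4+C_0\epsilon$. Here $\epsilon_0$ and $C_0$ are absolute constants.*

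*Proof.* We may normalize $\pi$ and replace $U$ by the smaller function
$$
\tilde U=-T\log\sum_r\pi_re^{-V_r^B/T}.
$$

(a) Let $\langle\cdot\rangle$ denote the average under weights proportional to $\pi_re^{-V_r^B/T}$. Jensen's inequality gives $\langle V_r^B\rangle\le\tilde U$. For $g_j=\langle r_j\rangle z_j$,
$$
g_j^2-2\partial_jg_j=\langle r_j^2z_j^2-2r_j\rangle-z_j^2\operatorname{Var}(r_j)+\frac{4w_j}{T}z_j^2\operatorname{Cov}(r_j,r_j^2).
$$
Since $w_j\operatorname{Cov}(r_j,r_j^2)\le2b\operatorname{Var}(r_j)$, the claim follows from (5).

(b) Introducing the coordinates one at a time writes $\tilde U$ as a telescoping sum. Its $j$th term is a one-dimensional function of the same form in $z_j$, with probability weights that depend only on earlier coordinates. By Fubini's theorem it suffices to treat one coordinate.

Let $a^2=\mathbb E_\pi r^2$, $G=N(0,1/a)$ and $\int\varphi^2=1$. The Gaussian logarithmic Sobolev inequality [17] reads
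$$
\mathcal E(\varphi;V_a)=\int(2\varphi'+az\varphi)^2\ge2a\,\mathrm{KL}(\varphi^2\|G).
$$
Put $m=T/(2a)$ and $F=\mathbb E_\pi e^{(V_a-V_r)/T}$, so that $\tilde U=V_a-2a\log F^m$. The variational formula for relative entropy gives
$$
\mathcal E(\varphi;\tilde U)\ge-2a\log\mathbb E_GF^m.
$$
It remains to show that $\mathbb E_GF^m\le1$.

Set $x=\sqrt a\,z$, $d=r^2/a^2-1$ and $\nu=\mathbb E_\pi d^2$. Then $\mathbb E_\pi d=0$ and $|d|\le C\epsilon$. Uniformly for $2\le m\le3$ and small $\epsilon$, Taylor's formula in $d$ gives
$$
F=\mathbb E_\pi\exp\frac{2\sqrt{1+d}-2-dx^2}{2m}
=1+\frac\nu8\Big[\frac{(x^2-1)^2}{m^2}-\frac1m\Big]+O\big(\epsilon\nu e^{x^2/10}\big).
$$
Also $|F^m-1-m(F-1)|\le C(|F-1|^2+|F-1|^3)$ and $\nu\le C\epsilon^2$. Since $x$ is standard normal under $G$,
$$
\mathbb E_GF^m=1-\nu\,\frac{m-2}{8m}+O(\epsilon\nu),
$$
with an absolute implied constant. Choose $C_0$ so large that the negative term dominates, and then $\epsilon_0$ so small that $m\le3$. ∎

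Say that a set has *complexity* $A\ge1$ if, for every $\delta\in(0,1]$, it contains a Euclidean $\delta$-net of at most $(A/\delta)^6$ points. Ordinary rounding to a net changes $V_r$ by an amount that grows with $z$. We avoid this by rounding $r^2$ without bias.

**Proposition 4.3 (Families with small nets).** *Let a finite set $\mathcal H\subset[t,1]^B$, $t>0$, be a union of $M$ sets of complexity $A$.*

*(a) If $w_jr_j\le b$ throughout, then $\mathcal C_B(\mathcal H)\le Cb\log(2MA/t)$.*

*(b) If $w_j=1$ and $t=1-\epsilon$ with $\epsilon$ small, then $\mathcal C_B(\mathcal H)\le(4+C\epsilon)\log M+C\log(A/\epsilon)$.*

*Proof.* Put $\lambda=1/2$ in (a). Put $\lambda=\epsilon$ and $b=1$ in (b). In each of the $M$ sets choose nets at scales $\delta_n=\lambda t^24^{-n}/10$, $n\ge0$. Let $r^{(n)}$ be a net point nearest to $r$. By finiteness there is an $n_0$ with $r^{(n_0)}=r$ for all $r$.

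Define a random vector $\tilde r\ge0$ by
$$
\tilde r^2=(r^{(0)})^2+2^n\big[(r^{(n)})^2-(r^{(n-1)})^2\big]\quad\text{with probability }2^{-n},\quad1\le n\le n_0.
$$
With the remaining probability put $\tilde r=r^{(0)}$, and call this level $n=0$. Then $\mathbb E\tilde r^2=r^2$ and $\|\tilde r^2-r^2\|\le7\delta_0\le\lambda t^2$.

Thus $d=\tilde r^2/r^2-1$ has mean zero and $\|d\|\le\lambda$. In particular $\tilde r$ is well defined and $|\tilde r_j/r_j-1|\le\lambda$. Since $\sqrt{1+d}\ge1+d/2-d^2/2$, for every $z$ we have
$$
\mathbb EV^B_{\tilde r}-V_r^B=2\sum_{j\in B}w_jr_j\,\mathbb E\big(1-\sqrt{1+d_j}\big)\le b.
$$

List the possible values of $\tilde r$, and give those at level $n$ the weight $2^{-n-1}M^{-1}(\delta_n/A)^{18}$. The total weight is at most one, and
$$
\mathbb E\log(1/\pi_{\tilde r})\le\log M+C\log\big(A/(\lambda t)\big).
$$
A minimum is at most an average. Hence the function $U$ of Proposition 4.2 satisfies
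$$
U\le\min_{r\in\mathcal H}V_r^B+b+T\big[\log M+C\log(A/(\lambda t))\big].
$$
Apply that proposition with $T=12b$ in (a) and $T=4+2C_0\epsilon$ in (b). ∎

### 4.3 Stability and localization

The whole family is too large for Proposition 4.3, so we split the sample space into regions where the selected filter varies little. The selected filter can jump. When it does, a midpoint of two competing filters has a much lower plug-in risk, as in Audibert's star algorithm [18]. For $r,r'\in[0,1]^p$ define
$$
r*r'=\frac12\bigg[\frac{r+r'}2+\sqrt{\frac{r^2+r'^2}2}\bigg].
$$
In each coordinate, this lies between its arguments and is nondecreasing and 1-Lipschitz in each of them.

**Proposition 4.4 (Instability yields a gain).** *If $V_{r'}(z')\le V_r(z')$, then for every $z$,*
$$
V_{r*r'}(z)\le V_r(z)+9\|z-z'\|^2-\tfrac18\|r-r'\|_w^2.
$$

*Proof.* Let $d=r'-r$ and $\bar V=\frac12(V_r(z)+V_{r'}(z))$. At the arithmetic mean of $r$ and $r'$, the criterion equals $\bar V-\frac14\|dz\|_w^2$. The quadratic mean exceeds the arithmetic mean by at least $d^2/8$, so there the criterion is at most $\bar V-\frac14\|d\|_w^2$. By convexity,
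$$
V_{r*r'}(z)\le\bar V-\tfrac18\|dz\|_w^2-\tfrac18\|d\|_w^2.
$$
The hypothesis and $w_j\le1$ give
$$
\begin{aligned}
V_{r'}(z)-V_r(z)&\le\sum_jw_j(r_j'^2-r_j^2)(z_j^2-z_j'^2)\\
&\le4\|dz\|_w\|z-z'\|+\|z-z'\|^2\le\tfrac14\|dz\|_w^2+17\|z-z'\|^2.
\end{aligned}
$$
Combine the two displays. ∎

The next statement is the IMS localization formula [19], with a partition of unity modelled on the exponential mechanism [20].

**Proposition 4.5 (Splitting the sample space).** *Let a test function $\varphi$ vanish outside a finite union $\Omega=\bigcup_i\Omega_i$ of nonempty sets. Let $\Omega_i\subset\Omega_i'$, and let $d_i,d_i'$ be the Euclidean distances to these sets. Suppose that $\tau>0$ and*
$$
\sum_{i:\,0<d_i'(z)<\tau}e^{-2d_i(z)/\tau}\le K\qquad(z\in\Omega).\tag{7}
$$
*Then there are test functions $\varphi_i$, vanishing outside $\Omega\cap\{d_i'<\tau\}$, such that $\sum_i\varphi_i^2=\varphi^2$ and, for every continuous $U$,*
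$$
\mathcal E(\varphi;U)\ge\sum_i\mathcal E(\varphi_i;U)-\frac{8(1+K)}{\tau^2}\int\varphi^2.
$$

*Proof.* Put $a_i=e^{-d_i/\tau}(1-d_i'/\tau)_+$, $\chi_i=a_i/\max(1,\|a\|)$ and $\varphi_i=\chi_i\varphi$. On $\Omega$ some $a_i$ equals one, so $\sum_i\chi_i^2=1$ there. Almost everywhere,
$$
\tau|\nabla a_i|\le a_i+e^{-d_i/\tau}\mathbf 1\{0<d_i'<\tau\}.
$$
Therefore, almost everywhere on the open set $\{\varphi\ne0\}$,
$$
\sum_i|\nabla\chi_i|^2\le\frac{\sum_i|\nabla a_i|^2}{\|a\|^2}\le\frac{2(1+K)}{\tau^2},
\qquad
\sum_i(\partial_j\varphi_i)^2=(\partial_j\varphi)^2+\varphi^2\sum_i(\partial_j\chi_i)^2.
$$
The gradients of $\varphi$ and $\varphi_i$ vanish almost everywhere on $\{\varphi=0\}$. Integrate, using $w_j\le1$. ∎

## 5 Applications to standard spectra

In this section constants may depend on $a$ and on the constants implicit in $\asymp$.

**Theorem 5.1 (Sharp prices).**

*(a) Suppose $s_j\asymp j^{-a}$ with $a>1/2$, or $s_j\asymp e^{-aj}$ with $a>0$. As $\min(p,1/\eta_0)\to\infty$,*
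$$
\Pi_{\rm pred}(X,\eta_0)=(4+o(1))\,\sigma^2\log\log\min(p,1/\eta_0).
$$

*(b) If $s_j\asymp j^{-1/2}$, then $\Pi_{\rm pred}(X,0)=(4+o(1))\sigma^2\log\log\log p$ as $p\to\infty$.*

*(c) If $s_j\asymp j^{-a}$ with $0\le a<1/2$, then $\Pi_{\rm pred}(X,0)=O(\sigma^2)$.*

*(d) If $s_j\asymp j^{-a}$ with $a\ge0$, then $\Pi_{\rm coef}(X,0)\asymp\sigma^2/s_p$.*

*Proof.* Part (d) follows from Theorem 2.1. The mean of $s_j^2$ over a tail is at most its overall mean, so $Q\le p^{-1}\sum_j(s_j/s_p)^2$. This is $O(\log p)$ in (b) and $O(1)$ in (c). Since also $Q\le p$, Theorem 2.2 gives the upper bounds in (a)–(c).

For the lower bounds, write $\phi^k$ and $e^k$ for the profile and direction at $\zeta=s_k$, and let $k<k'$.

Suppose $s_j\asymp j^{-a}$ with $a>1/2$. Then $\|\phi^k\|^2\asymp k$. Fix $b$ with $1/2<b<\min(a,1)$. Since $\phi^k_j\le C(k/j)^b$,
$$
\langle\phi^k,\phi^{k'}\rangle\le Ck^b(k')^{1-b}\int_0^\infty x^{-b}\log(1+Cx^{-a})\,dx.
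$$
The integral is finite, so $\langle e^k,e^{k'}\rangle\le C(k/k')^{b-1/2}$.

If $s_j\asymp e^{-aj}$, then $\|\phi^k\|^2\asymp k^3$, $\|\phi^k\|_1\le Ck^2$ and $\|\phi^k\|_\infty\le Ck$. Hence $\langle e^k,e^{k'}\rangle\le C(k/k')^{1/2}$.

In both cases, let $k$ run through a geometric progression with a large fixed ratio, up to $\min(p,c\eta_0^{-2/3})$. Proposition 3.3(b) applies with $M\ge c_\epsilon\log\min(p,1/\eta_0)$, which proves (a).

For (b), put $\ell_k=\log(ep/k)$. Splitting the sums at $k$ and $k'$, respectively, gives
$$
\|\phi^k\|^2\ge ck\ell_k,\qquad
\langle\phi^k,\phi^{k'}\rangle\le C\sum_{j\le p}\sqrt{k/j}\,\log\big(1+C\sqrt{k'/j}\big)\le C\sqrt{kk'}\,\ell_{k'}.
$$
Thus $\langle e^k,e^{k'}\rangle\le C(\ell_{k'}/\ell_k)^{1/2}$. Choosing indices along which $\ell_k$ decreases geometrically gives $M\ge c_\epsilon\log\log p$. ∎

*Table 1: Price of tuning in prediction, in units of $\sigma^2$.*

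| Spectrum | Orders $\eta\ge1$ | All orders $\eta>0$ |
|---|---|---|
| $j^{-a}$, $a<1/2$ | $O(1)$ | $O(1)$ |
| $j^{-1/2}$ | $O(1)$ | $(4+o(1))\log\log\log p$ |
| $j^{-a}$, $a>1/2$ | $O(1)$ | $(4+o(1))\log\log p$ |
| $e^{-aj}$ | $O(1)$ | $(4+o(1))\log\log p$ |

## 6 Conclusion

The oracle gain of Inclusive Ridge can be realized from data up to an additive price. In coefficient risk the price is at most a constant times the least squares variance in the worst direction. In prediction, tuning the penalty and the number of Tikhonov iterations together costs $O(\sigma^2)$. Only orders tending to zero can cost more, and for polynomial spectra they do so exactly when $\sum_jj^{-2a}$ converges or diverges logarithmically.

The lower bounds apply to every procedure, including generalized cross-validation. The upper bounds assume Gaussian noise of known variance, and they are attained by an estimator defined through the $p$-dimensional equation (6). We do not claim that this estimator is efficiently computable, or that selecting a single pair $(\zeta,\eta)$ attains the same bounds. The absolute constants have not been optimized.

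## 7 Appendix

**Proof of the upper bounds in Theorems 2.1 and 2.2.**

By Proposition 4.1 it suffices to bound $\mathcal C(\mathcal F(\eta_0))$. By separability and dominated convergence, it is enough to bound $\mathcal C(\mathcal F)$ uniformly over finite sets $\mathcal F\subset\mathcal F(\eta_0)$.

Put $V=\min_{r\in\mathcal F}V_r$, and choose a minimizer $\hat r(z)$ for each $z$. Discard the filters that are never chosen. Let $\rho_r(z)$ be the distance from $z$ to $\{z':\hat r(z')=r\}$. Fix a small $\epsilon>0$, which for coefficient loss is an absolute constant.

Starting from an arbitrary test function and $\Omega=\mathbb R^p$, we apply Proposition 4.5 finitely many times. After each split we follow one piece, and $\Omega$ denotes its region. Empty cells are omitted, and $\Omega_i'=\Omega_i$ unless stated otherwise. Splitting preserves total mass, so the losses $8(1+K)/\tau^2$ of successive rounds add.

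*Step 1: the scale of instability.* For $n\ge1$ define
$$
\omega_n(z)=\min\big\{\max(\rho_r(z),\rho_{r'}(z)):\ r,r'\in\mathcal F,\ \|r-r'\|_w\ge2^n\big\}.
$$
Only finitely many $n$ admit such a pair, and for those $\omega_n$ is 1-Lipschitz. For each of them take $\tau=2^n/72$, and split according to whether $\omega_n\le2\tau$. Condition (7) holds with $K=2$, so the total loss is at most $C\sum_n4^{-n}$.

On one piece $\omega_n<2^n/24$, and we call $n$ *active*. On the other, $\omega_n>2^n/72$. Let $D=2^n$ for the largest active $n$, and $D=1$ if there is none.

Let $z\in\Omega$. If $2^n\le\|r-\hat r(z)\|_w<2^{n+1}$ with $2^n\ge2D$, then $n$ is not active, so $\rho_r(z)\ge\omega_n(z)>2^n/72$. Hence
$$
\|r-\hat r(z)\|_w\le2D+144\rho_r(z)\qquad(z\in\Omega,\ r\in\mathcal F).\tag{8}
$$
In particular, $\|\hat r(z')-\hat r(z)\|_w\le2D+144\|z-z'\|$ for every $z'$.

If $D>1$, there are two filters at distance at least $D$ from each other, both with $\rho_r(z)<D/24$. One of them, $\check r(z)$, is at distance at least $D/2$ from $\hat r(z)$. If $D=1$, put $\check r(z)=\hat r(z)$. In either case, (8) and Proposition 4.4 give
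$$
\|\check r(z)-\hat r(z)\|_w\le8D,\qquad V(z)\ge V_{\hat r(z)*\check r(z)}(z)+\frac{D^2-1}{64}\qquad(z\in\Omega).\tag{9}
$$
Let $\mathcal H=\{\hat r(z),\check r(z):z\in\Omega\}$. This set shrinks as we split further.

*Step 2: blocks of comparable shrinkage.* For $l,k\ge0$ put
$$
E_l=\{j:2^{-l-1}<w_j\le2^{-l}\},\qquad x_k=\epsilon2^k,\qquad \tau=2^{l+k},\qquad Z_{l,k}=2D\tau e^{x_k}/\epsilon.
$$
For prediction loss, $E_0$ contains every coordinate. We need only nonempty bands $E_l$, and only $k$ up to the first index for which $x_k/4$ exceeds all entries of $h=-\log r$, $r\in\mathcal F$. For given $(l,k)$, call a quantity *moderate* if it is at most $Z_{l,k}^C$.

Fix $(l,k)$ and write $x=x_k$. Let $n_t(r)=\#\{j\in E_l:h_j>t\}$. For $t\in\{x/4,x/2,x,2x\}$ we have $e^{-t}-e^{-2t}\ge(x/4)e^{-4x}$. So there is a moderate $G\ge1$ such that
$$
n_{2t}(r)-n_t(r')\le G\|r-r'\|_w^2\qquad(r,r'\in\mathcal F).\tag{10}
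$$
For an integer $L$ to be chosen, take
$$
\begin{aligned}
\Omega_i&=\{z\in\Omega:n_x(\hat r(z))=i\},\\
\Omega_i'&=\{z\in\Omega:n_{2x}(\hat r(z))-L\le i\le n_{x/2}(\hat r(z))+L\}.
\end{aligned}
$$
If $z\in\Omega$ and $d_i'(z)>0$, then $i$ lies at some distance $m>L$ from the interval $[n_{2x}(\hat r(z)),n_{x/2}(\hat r(z))]$. By (8) and (10), $m\le G(2D+144d_i(z))^2$. For $L\ge16GD^2$, the sum in (7) is therefore at most
$$
2\sum_{m>L}\exp\Big(-\frac{\sqrt{m/G}}{144\tau}\Big)\le\frac{CG^2\tau^4}{L}.
$$
A moderate $L$ makes this at most one, and the split loses at most $16/\tau^2$.

On piece $i$, each $r\in\mathcal H$ is within $10D+144\tau$ of $\hat r(z')$ for some $z'\in\Omega_i'$. By (10), there is a moderate integer $L'$ such that
$$
n_{4x}(r)\le i+L',\qquad n_{x/4}(r)\ge i-L'\qquad(r\in\mathcal H).
$$
Each $h$ is nonincreasing in $j$. Consequently, all but $2L'$ coordinates $j\in E_l$ satisfy
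$$
\min_{\mathcal H}h_j>x_k/4\qquad\text{or}\qquad\max_{\mathcal H}h_j\le4x_k.\tag{11}
$$

Make this split for every $(l,k)$, at a total loss of at most $C$. Then assign each $j\in E_l$ to the least $k$ with $\min_{\mathcal H}h_j\le x_k/4$. Put $j$ in $B_{l,k}$ if $\max_{\mathcal H}h_j\le4x_k$, and in $B'_{l,k}$ otherwise. These blocks partition the coordinates and stay fixed from now on.

By (11), $|B'_{l,k}|$ is moderate. If $k\ge1$, minimality of $k$ gives $h_j>x_k/8$ on both blocks. So for all $k\ge0$,
$$
w_jr_j\le b_{l,k}:=2^{1-l}e^{-x_k/8}\qquad(j\in B_{l,k}\cup B'_{l,k},\ r\in\mathcal H).\tag{12}
$$

*Step 3: localization within a block.* Fix a nonempty $B=B_{l,k}$ and restrict vectors to $B$. For members of $\mathcal H$,
$$
e^{-4x_k}\|h-h'\|\le\|r-r'\|\le\|h-h'\|.
$$
Write $\hat h=-\log\hat r$ and $\check h=-\log\check r$. By (8) and (9), there is a moderate $R\ge1$ such that $\|\check h(z)-\hat h(z)\|\le R$ and $\|\hat h(z')-\hat h(z)\|\le R$ whenever $z,z'\in\Omega$ and $\|z-z'\|<\tau$.

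Let $\Omega_0=\{z\in\Omega:\|\hat h(z)\|\le10R\}$. Choose a maximal $R$-separated set $\{h^i\}_{i\ge1}$ among the remaining values of $\hat h$, and put $\Omega_i=\{z\in\Omega:\|\hat h(z)-h^i\|\le R\}$.

If $i\ge1$ and $d_i(z)<\tau$, then $\|h^i-\hat h(z)\|\le2R$ and $\|\hat h(z)\|\ge8R$. By Proposition 3.2(a), at most $C$ indices have this property. So (7) holds with $K=C$, and the splits for all $(l,k)$ lose at most $C$ in total.

After the split, the vectors $h$ of $\mathcal H$ have diameter at most $24R$ on $B$. If one of them has norm at least $96R$, Proposition 3.2(a) applies. Otherwise all have norm at most $120R$, and we use Proposition 3.2(b). The required bound $\gamma$ is obtained as follows.

- Suppose $k\ge1$ or the loss is coefficient loss. The entries of each $h$ are then within a factor 32 of one another. In the first case they lie in $(x_k/8,4x_k]$. In the second, the $s_j$ vary by at most a factor 2, and $\log(1+s/\zeta)$ is concave and vanishes at zero. Thus $|B|^{-1/2}\le\|e_\zeta\|_\infty\le32|B|^{-1/2}$, and (2) allows $\gamma=1/32$.

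- The remaining block is $B_{0,0}$ for prediction loss, which we call *special*. It has the form $\{j_0,\dots,p\}$. The limits of $e_\zeta$ as $\zeta\to\infty$ and $\zeta\to0$ are proportional to $(s_j)$ and to $(1,\dots,1)$. By (1), all inner products are at least that of these limits, which is at least $Q^{-1/2}$.

  For a second bound, take two members with $\zeta\ge\zeta'$. If $\zeta'<\max_Bs_j$, then $\|e_{\zeta'}\|_\infty\ge\eta_0\log2/(120R)$, and (2) gives the same lower bound for the inner product. Otherwise $t\log2\le\log(1+t)\le t$ on $[0,1]$ shows that $e_{\zeta'}/e_\zeta$ varies by a factor less than 3, so the inner product is at least $1/3$. Combining the bounds, we may take $\gamma=1/(360RN)$.

Thus, on $B$, the set $\mathcal H$ is a union of $M$ sets having $\delta$-nets of size at most $(A/\delta)^3$ for all $\delta\le1$, with $A$ moderate. Here $M\le6$, except on the special block, where
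$$
\log M\le\log\log N+C\log Z_{0,0}.
$$
The set $\mathcal H^*=\{r*r':r,r'\in\mathcal H\}$ contains $\mathcal H$ and obeys the same coordinatewise bounds. On $B$ it is a union of $M^2$ sets of complexity $2A$.

*Step 4: adding the costs.* On a nonspecial block $B_{l,k}$, Proposition 4.3(a) with $t=e^{-4x_k}$ bounds the costs of both $\mathcal H$ and $\mathcal H^*$ by $Cb_{l,k}\log Z_{l,k}$.

The same bound holds on a nonempty $B'=B'_{l,k}$. Round $r$ and $r'$ down to multiples of $\delta=b_{l,k}/(2|B'|)$. This lowers each coordinate of $r*r'$ by at most $2\delta$, so it raises $V^{B'}_{r*r'}$ by at most $2b_{l,k}$. By Proposition 3.2(c), the number of resulting vectors is moderate. Now apply Proposition 4.2(a) with uniform weights and (12).

On the special block, $r_j\ge1-4\epsilon$, so Proposition 4.3(b) applies. Put $\Lambda=(4+C\epsilon)\log\log N$ for prediction loss and $\Lambda=0$ for coefficient loss. Since $\sum_{l,k}b_{l,k}\log Z_{l,k}\le C_\epsilon\log(2D)$, subadditivity gives
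$$
\mathcal C(\mathcal H)\le\Lambda+C_\epsilon\log(2D),\qquad
\mathcal C(\mathcal H^*)\le2\Lambda+C_\epsilon\log(2D).
$$

*Step 5: removing the dependence on $D$.* On $\Omega$ we have $V=\min_{\mathcal H}V_r$. By (9), we also have $V\ge\min_{\mathcal H^*}V_r+(D^2-1)/64$. Every final piece $\varphi$ therefore satisfies $\mathcal E(\varphi;V)\ge-K_D\int\varphi^2$, where
$$
K_D=\min\Big\{\Lambda,\ 2\Lambda-\frac{D^2-1}{64}\Big\}+C_\epsilon\log(2D).
$$
If $D^2-1\le256\Lambda$, the first entry gives $K_D\le\Lambda+C_\epsilon\log(2+\Lambda)$. Otherwise the second gives
$$
K_D\le-\frac{D^2-1}{128}+C_\epsilon\log(2D)\le C_\epsilon'.
$$
In both cases $K_D\le(1+\epsilon)\Lambda+C_\epsilon$, after enlarging $C_\epsilon$.

Sum over the pieces and add the losses from Steps 1–3, which total at most $C$. This gives
$$
\mathcal C(\mathcal F)\le(1+\epsilon)\Lambda+C_\epsilon.
$$
After rescaling $\epsilon$, Proposition 4.1 yields both upper bounds, in the stronger form of Remark 2.3. ∎
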